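# Boundedness Is Decidable for Tables with Nulls and Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query on a table with nulls and functional dependencies is usually answered by first chasing the table. We ask when a fixed relational expression can replace the chase. Under the weak instance semantics this is the boundedness problem, which goes back to Maier, Ullman and Vardi (1984). We show that it is decidable for every database scheme and every set of functional dependencies with nonempty left-hand sides.

Our results are as follows. (a) An algorithm decides whether a given projection of the chased table is definable in relational algebra on finite, weakly consistent tables, and if so constructs an optimal bound and a defining expression. (b) If all projections are bounded, then on weakly consistent tables the weak instance semantics coincides with the partition semantics of Laurent and Spyratos, applied to the implied dependencies. (c) It is decidable whether the minimal weakly inconsistent tables have bounded size. (d) When inconsistent tables are also admitted, the partition semantics is bounded exactly when every schema that a tuple can acquire is star-shaped.

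**Keywords:** Functional dependency · Null value · Chase · Weak instance · Partition semantics · Boundedness

## 1 Introduction

Merging sources that record different attributes produces a table with nulls. Functional dependencies determine some of the missing values, and the chase finds them. The chase is recursive, however, and one would prefer to translate each query, once and for all, into joins and unions of the sources.

As an example, suppose that a company has three sources. They record the jobs of employees, the jobs handled by units, and the roles of employees in units. Every employee and every unit has a site, which no source records. The dependencies are

$$Emp\to Site,\qquad Unit\to Site,\qquad Job\ Site\to Unit,\qquad Emp\ Unit\to Role.$$

| Emp | Unit | Job | Role | Site |
|---|---|---|---|---|
| $e$ | | $j$ | | |
| | $u$ | $j$ | | |
| $e$ | $u$ | | $r$ | |

*Fig. 1. A merged table.*

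In Figure 1 the third tuple shows that the first two have the same unknown site. They also have the same job, so the first tuple acquires the unit $u$, and then the role $r$.

On consistent data, the query SELECT $Emp, Job, Role$ is always answered by joining the three sources. For SELECT $Emp, Unit, Job$ no fixed expression works, because an arbitrarily long chain of employees and units may be needed to show that two sites coincide. Can an algorithm tell such cases apart?

This is the *boundedness problem* of Maier, Ullman and Vardi [17]. Later work found several classes of bounded schemes, while the general problem was conjectured to be undecidable even for functional dependencies (see [17, 6] and Section 4.1). The difficulty lies in equalities between unknown values, like the sites above. They give a recursion on *pairs* of tuples, to which the usual tree automata methods do not directly apply.

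We start from the semantics of Laurent and Spyratos [15], in which only constants are propagated and nulls are never equated. We show that a bounded query can always be evaluated by propagating constants inside an arbitrary weak instance, according to a finite, computable set of rules. Tree automata do apply to such rules.

The contributions, all for dependencies with nonempty left-hand sides, are the following.

1. Boundedness is decidable, both for one projection and for a whole scheme (Theorem 1). On finite, weakly consistent tables it is equivalent to definability in relational algebra (Theorem 2).
2. For a bounded scheme and a weakly consistent table, the semantics of [15] applied to the implied dependencies gives exactly the weak instance answers (Theorem 3).
3. It is decidable whether weak inconsistency always has a witness of bounded size (Theorem 4).
4. We characterize boundedness of the semantics of [15] on all tables, including inconsistent ones. Testing it is in coNP (Theorem 5).

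Section 2 gives the definitions. Section 3 introduces the propagation rules and proves that they are exact for bounded queries. Section 4 reviews earlier work and presents the decision procedure. Section 5 compares the two semantics, Section 6 treats inconsistent tables, and Section 7 lists open questions. Three longer proofs are in the appendices.

## 2 The Model

### 2.1 Tables and Weak Instances

Let $U$ be a universe of $n$ attributes with infinite, pairwise disjoint domains. A *schema* is a nonempty subset of $U$. A *tuple* $t$ assigns a value to each attribute of its schema, and $t.K$ is its restriction to $K$. A *row* is a tuple with schema $U$. A *table* is a finite set of tuples, and its *constants* are the values occurring in it. A *database scheme* $\mathcal R$ is a set of schemas. A table is *over* $\mathcal R$ if the schemas of its tuples belong to $\mathcal R$. Taking all schemas for $\mathcal R$ allows nulls anywhere.

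We fix a set $F$ of dependencies $Y\to A$ with $Y\neq\emptyset$ and $A\notin Y$. We write $F^+$ for the set of such dependencies implied by $F$, and $K^+$ for the closure of $K\subseteq U$. A set $K$ is *closed* if $K=K^+$. Intersections of closed sets are closed.

Let $ag(w,w')$ be the set of attributes on which two rows agree. A set of rows satisfies $F$ exactly when all its agreement sets are closed. This gives a gluing principle.

**(G)** *If two sets of rows satisfy $F$, both contain a row $w$, and share no values other than those of $w$, then their union satisfies $F$.*

Indeed, rows $w_1,w_2$ from the two sets agree exactly on $ag(w_1,w)\cap ag(w,w_2)$.

A *weak instance* of a table $D$ is a finite set of rows that satisfies $F$ and contains an extension of every tuple of $D$. If one exists, $D$ is *weakly consistent*. Such a table *entails* a tuple $x$, written $D\models x$, if every weak instance contains an extension of $x$. The *window* $[X](D)$ is the set of entailed tuples with schema $X$.

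The classical chase computes the least equivalence relations $\equiv_A$ on $D$, for $A\in U$, such that:

- $s\equiv_A t$ if $s.A$ and $t.A$ are defined and equal;
- $s\equiv_A t$ if $Y\to A$ is in $F$ and $s\equiv_B t$ for all $B\in Y$.

We say that $t$ *receives* $a$ if $t\equiv_A s$ for some $s$ with $s.A=a$. The following facts are standard [13, 17]. A table $D$ is weakly consistent if and only if no tuple receives two values for one attribute. In that case, extend each $t$ to a row $w_t$, using the received values and one fresh value for each remaining class. These rows form the *canonical* weak instance. A tuple made of constants of $D$ is entailed if and only if some $w_t$ extends it, and no other tuple is entailed.

The relations $\equiv_A$ are preserved by adding tuples and by applying an attribute-preserving map to the constants. So is entailment, provided the resulting table is weakly consistent.

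### 2.2 Partition Semantics

For a table $D$ and a set $G$ of dependencies, the *cells* $D[t,A]$, for $t\in D$ and $A\in U$, are the least sets of values such that:

- $t.A\in D[t,A]$ whenever $t.A$ is defined;
- $D[s,A]=D[t,A]$ whenever $Y\to A$ is in $G$ and $s,t$ *meet on* $Y$, meaning that $D[s,B]\cap D[t,B]\ne\emptyset$ for all $B\in Y$.

This restates the mapping $\mu^*$ of [15]: $a\in D[t,A]$ means that the identifier of $t$ belongs to $\mu^*(a)$. See also [16]. A tuple is *potentially true* in $(D,G)$ if all its values lie in the cells of a single tuple of $D$. Cells are defined for inconsistent tables too. Membership in a cell is preserved by adding tuples and by mapping constants.

### 2.3 Bounded Windows

**Definition 1.** The window on $X$ is *$k$-bounded* over $\mathcal R$ if, for every weakly consistent $D$ over $\mathcal R$, each $x\in[X](D)$ is entailed by a sub-table with at most $k$ tuples. It is *bounded* if this holds for some $k$. The scheme is *bounded* if all its windows are.

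Counting chase steps instead of tuples gives the same notion of boundedness. A chase of $k$ tuples has at most $kn$ steps, and each step involves two tuples.

**Example 1.** In the introductory example, the window on $Emp\ Job\ Role$ is 3-bounded. Only a tuple $ej$ can receive values for all three attributes. Follow an $\equiv_{Role}$-chain from $ej$ to the first tuple that has a role. Each step uses $Emp\ Unit\to Role$, so this tuple has the form $eur$, and $ej$ receives $u$. Likewise, the first tuple with a unit on an $\equiv_{Unit}$-chain from $ej$ must be $uj$. These three tuples entail $ejr$. □

## 3 Transfers and Completions

### 3.1 Rules for Propagating Constants

A triple $(S,Z,S')$ of attribute sets is *balanced* if $Z\cap S=Z\cap S'$.

**Definition 2.** The *transfers* over a database scheme $\mathcal S$ form the least set of triples closed under these rules.

- **(T1)** If $S,S'\in\mathcal S$ and $K\subseteq S\cap S'$, then $(S,K^+,S')$ is a transfer.
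- **(T2)** If $(S,Z_1,S')$ and $(S',Z_2,S'')$ are balanced transfers, then $(S,Z_1\cap Z_2,S'')$ is a transfer.
- **(T3)** If $(S,Z_1,S')$ and $(S,Z_2,S')$ are balanced transfers, then $(S,(Z_1\cup Z_2)^+,S')$ is a transfer.

We denote by $\mathcal R^*$ the least scheme that includes $\mathcal R$ and contains $S\cup(Z\cap S')$ for every transfer $(S,Z,S')$ over it.

Intuitively, a transfer says that suitable surrounding tuples can force two tuples with schemas $S$ and $S'$ to agree on $Z$. There are at most $8^n$ triples, so $\mathcal R^*$ and its transfers are computable.

By induction, if $(S,Z,S')$ is a transfer, then so is $(S',Z,S)$, the set $Z$ is closed, and $Z\subseteq S^+$. Rule (T2) produces only balanced triples.

It is convenient to keep a table together with a weak instance. A *node* is a pair $v=(w_v,R_v)$ consisting of a row and a schema. It *stores* the tuple $t_v=w_v.R_v$. We write $ag(u,v)$ for $ag(w_u,w_v)$, and $tab(N)$ for the table stored by a set $N$ of nodes. A *frame* is a finite set of nodes whose rows satisfy $F$. It is *over* $\mathcal S$ if its table is. The tables of frames are exactly the weakly consistent tables.

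**Definition 3.** The *completion* $N^*$ of a frame $N$ over $\mathcal R^*$ is its closure under the following step:

> If $p,q$ are nodes, $(R_p,Z,R_q)$ is a transfer over $\mathcal R^*$, and $Z\subseteq ag(p,q)$, add the node $(w_p,\ R_p\cup(Z\cap R_q))$.

The frame $N$ *yields* $x$ if some tuple of $tab(N^*)$ extends $x$.

The completion does not check that the surrounding tuples are present. It may therefore yield too much, but it never yields too little.

**Lemma 1.** *If $N$ is a frame over $\mathcal R^*$ and $tab(N)\models x$, then $N$ yields $x$.*

*Proof.* Take the nodes of $N^*$ whose schema is maximal among nodes with the same row, and keep one such node per stored tuple. Their table $E$ contains an extension of every tuple of $tab(N)$, so $E\models x$.

For two of these nodes $u,v$, call $Z$ *good* if $(R_u,Z,R_v)$ is a transfer and $Z\subseteq ag(u,v)$. By maximality and symmetry, this transfer is balanced. Put $u\approx_A v$ if $u=v$ or some good set contains $A$.

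By (T2), each $\approx_A$ is an equivalence relation. By (T1), it relates nodes that store the same $A$-value. By (T3), the closure of a union of good sets is good, so these relations obey the second chase rule. Hence they contain the relations $\equiv_A$ of $E$.

By balance, a tuple of $E$ therefore receives only values that it already has. So some tuple of $E$ extends $x$. □

**Example 2.** In the introductory example, (T1) gives the balanced transfers

$$(Emp\ Job,\ \ Emp\ Site,\ \ Emp\ Unit\ Role)\quad\text{and}\quad(Emp\ Unit\ Role,\ \ Unit\ Site,\ \ Unit\ Job).$$

Rule (T2) gives $(Emp\ Job,\ Site,\ Unit\ Job)$. Combining this with $(Emp\ Job,\ Job,\ Unit\ Job)$ by (T3) gives a transfer with $Z=Job\ Site\ Unit$. Two nodes that store $ej$ and $uj$ and agree on $Z$ thus yield $euj$, although their table does not entail it. □

We shall show that any such discrepancy proves unboundedness. The idea is to supply the missing surrounding tuples as a long chain that becomes useless when any link is omitted.

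### 3.2 Pendants and Bridges

**Definition 4.** Let $t\in D$ have schema $S$. A table $P$ is a *pendant* of $D$ at $t$ if:

- every constant common to $P$ and $D$ occurs in $t$;
- some weak instance of $P$ has a row $w$ such that $w.S=t$ and no value $w.A$ with $A\notin S$ occurs in $P$.

A *padding* of $D$ is a table obtained by successively adding pendants at tuples of $D$.

**Lemma 2.** *A padding of a weakly consistent table $D$ is weakly consistent. If it entails a tuple $x$ made of constants of $D$, then $D\models x$.*

*Proof.* It suffices to add one pendant $P$. Let $W$ be the canonical weak instance of $D$, with its fresh values chosen outside $P$. Let $W'$ and $w$ be as in Definition 4.

Rename the values of $W'$ that occur neither in $P$ nor in $t$, sending $w.A$ to $w_t.A$ for $A\notin S$ and all others to fresh values. This renaming is injective. Now $W$ and $W'$ share the row $w_t$ and no other values. By (G), their union is a weak instance of $D\cup P$.

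If a row of $W'$ extends $x$, then all values of $x$ belong to $w_t$. Thus, if $D\cup P\models x$, some row of $W$ extends $x$. □

Call a frame *balanced* if $(R_u,ag(u,v),R_v)$ is balanced for all its nodes $u,v$. If two balanced frames share a node and no values outside that node, their union is again a balanced frame.

A *realization* of a balanced transfer $(S,Z,S')$ is a balanced frame with two designated nodes, its *terminals*. They must have schemas $S$ and $S'$, agree exactly on $Z$, and store tuples related by $\equiv_A$ for every $A\in Z$.

Let $H$ be such a realization. Let $N$ be any finite set of nodes containing nodes $p,q$ with schemas $S,S'$ and $Z\subseteq ag(p,q)$. For odd $m\ge3$, a *bridge of length $m$* from $p$ to $q$ is built as follows.

1. Put $w_0=w_p$ and $w_m=w_q$. Let $w_1,\dots,w_{m-1}$ coincide with $w_p$ on $Z$ and have fresh values elsewhere. Consecutive rows then agree exactly on $Z$.
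2. Give $w_i$ the schema $S$ for even $i$ and $S'$ for odd $i$.
3. For $1\le i\le m$, let $H_i$ be a copy of $H$ whose terminals are the nodes on $w_{i-1}$ and $w_i$, in the order dictated by their schemas. All its other values are fresh.

This adapts the alternating paths that Jónsson [14] used to represent lattices by equivalence relations.

**Lemma 3.** *Let $N'=N\cup H_1\cup\dots\cup H_m$.*

1. *In $tab(N')$ we have $t_p\equiv_A t_q$ for all $A\in Z$.*
2. *For each $j$, the table of $N\cup\bigcup_{i\ne j}H_i$ is a padding of $tab(N)$, with pendants at $t_p$ and $t_q$.*
3. *A value of $N$ that is stored in $N'$ is already stored in $N$.*
4. *If $N$ is a frame, or a balanced frame, then so is $N'$.*

*Proof.* Item 1 follows by transitivity.

Fix $j$, and put $L=\bigcup_{i<j}H_i$ and $L'=\bigcup_{i>j}H_i$. If $L$ is nonempty, it is built by gluing one copy at a time at a terminal, so it is a balanced frame containing $p$. It shares with $N\cup L'$ only values of $w_p$. By balance, it stores no value $w_p.A$ with $A\notin S$. The same holds for $L'$ at $q$. This proves item 2. It also proves item 3, since every copy lies in $L$ or $L'$ for some $j$.

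If $N$ is a frame, or a balanced frame, two further gluings show that $N\cup L\cup L'$ is one too. As $m\geq3$, any two nodes of $N'$ lie in this set for some $j$. Both properties concern only pairs of nodes, so item 4 follows. □

**Lemma 4.** *Every balanced transfer over $\mathcal S$ has a realization over $\mathcal S$.*

*Proof.* We use induction on Definition 2. For (T1), take two nodes agreeing exactly on $K^+$. For (T2), glue two realizations at the middle terminal. For (T3), take two nodes agreeing exactly on $(Z_1\cup Z_2)^+$. They form a balanced frame. Add a bridge of length 3 for each premise and apply Lemma 3. □

Now let $N$ be a frame over $\mathcal S$ with nodes $p,q$. Let $(R_p,Z,R_q)$ be any transfer over $\mathcal S$ with $Z\subseteq ag(p,q)$. For odd $m\ge 3$ we define a frame $N^{(m)}$ over $\mathcal S$.

If the transfer comes from (T1), put $N^{(m)}=N$. Otherwise $Z=(Z_1\cup Z_2)^+$ for two balanced transfers from $R_p$ to $R_q$, where $Z_1=Z_2=Z$ in the case of (T2). Add a bridge of length $m$ for each of them. Lemma 3 gives:

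- **(B1)** $tab(N^{(m)})$ entails $w_p.(R_p\cup(Z\cap R_q))$.
- **(B2)** Any sub-table of $tab(N^{(m)})$ with fewer than $m$ tuples lies in a padding of $tab(N)$, because one copy can be omitted from each bridge.
- **(B3)** A value of $N$ that is stored in $N^{(m)}$ is stored in $N$.

These frames may use schemas of $\mathcal R^*$ outside $\mathcal R$. The next lemma removes them.

**Lemma 5.** *For every table $D$ over $\mathcal R^*$ there is a table $D^\circ$ over $\mathcal R$, containing all constants of $D$, with the following properties.*

1. *$D^\circ$ is weakly consistent if and only if $D$ is. In that case $D^\circ$ entails every tuple of $D$.*
2. *For each $E'\subseteq D^\circ$ there is $E\subseteq D$ with $|E|\le|E'|$ such that, if $E$ is weakly consistent, then so is $E'$, and $E$ entails every tuple made of constants of $D$ that $E'$ entails.*

*Proof.* The scheme $\mathcal R^*$ is reached by adding one schema at a time, and both properties compose. So it suffices to pass from $\mathcal S\cup\{T\}$ to $\mathcal S$, where $T=S\cup(Z\cap S')$ for a transfer $(S,Z,S')$ over $\mathcal S$.

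Let $N$ consist of nodes $p,q$ with schemas $S,S'$ that agree exactly on $Z$, and put $P=tab(N^{(3)})$. By (B1), $P$ entails $w_p.T$. By (B3), no other value of $w_p$ occurs in $P$.

To obtain $D^\circ$, replace each $t\in D$ of schema $T$ by a copy of $P$ in which $w_p.T$ becomes $t$ and all other constants are fresh. This copy entails $t$ and is a pendant at $t$. Thus every weak instance of $D^\circ$ is one of $D$, and $D\cup D^\circ$ is a padding of $D$. Item 1 follows from Lemma 2.

For item 2, choose for each tuple of $E'$ a tuple of $D$ from which it originates, and let $E$ consist of these. Then $E'$ lies in a padding of $E$ whose additional constants do not occur in $D$. Apply Lemma 2 again. □

### 3.3 The Case of Bounded Windows

**Proposition 1.** *Suppose that the window on $X$ is bounded over $\mathcal R$. Then a frame over $\mathcal R^*$ yields a tuple with schema $X$ if and only if its table entails that tuple.*

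*Proof.* One direction is Lemma 1. Suppose that a frame yields $x$, of schema $X$, and its table does not entail $x$. Perform the completion steps one at a time. At some step $x$ becomes entailed. Let $N$ be the frame just before that step, and build $N^{(m)}$ from the nodes and the transfer used in it. Completion introduces no constants, so $x$ is made of constants of $tab(N)$.

By (B1), $tab(N^{(m)})$ entails $x$. By (B2) and Lemma 2, none of its sub-tables with fewer than $m$ tuples does. By Lemma 5, both statements also hold for $tab(N^{(m)})^\circ$, which is a weakly consistent table over $\mathcal R$. Since $m$ can be arbitrarily large, the window is unbounded. □

In particular, Example 2 shows that the window on $Emp\ Unit\ Job$ is unbounded.

## 4 Deciding Boundedness

### 4.1 Related Work

Maier, Ullman and Vardi [17] connected boundedness with the computation of windows by relational expressions. Subsequent work gave sufficient conditions. These include independent schemes [2], schemes built by extensibility [5], independence-reducible schemes [6], and classes of constant-time-maintainable schemes [11, 12]. Sagiv [18] gave a decidable characterization for lossless schemes constrained only by full tuple-generating dependencies. We know of no earlier decision procedure for arbitrary schemes with functional dependencies.

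Boundedness is undecidable for Datalog [10], and decidable for monadic and guarded recursion [7, 4]. The relations $\equiv_A$ are binary and transitively closed, so the chase is not of either decidable form. The connection between dependencies and lattices of partitions is developed in [8].

Proposition 1 lets us replace the chase by a monadic recursion. From there we use a known method, which tests by automata whether the minimal tree-shaped witnesses have bounded size. It is used by Barceló, Berger, Lutz and Pieris [3], and the use of automata for boundedness goes back to [7].

### 4.2 The Decision Procedure

A *labelled tree* $T$ is a finite rooted binary tree whose edges carry closed sets, and some of whose vertices are *marked* with a schema from $\mathcal R$. Its *weight* is the number of marked vertices.

Give each vertex a row, so that two vertices agree exactly on the intersection of the labels along the path between them. These rows satisfy $F$. The marked vertices thus form a frame $N_T$. We write $w_T$ for the row of the root.

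**Lemma 6.** *Let $N$ be a frame over $\mathcal R$, and let $(w,S)\in N^*$. There are a labelled tree $T$ and an attribute-preserving map $h$ on values such that $h(N_T)\subseteq N$, $h(w_T)=w$, and $(w_T,S)\in N_T^*$.*

*Proof.* For a node of $N$, take a single marked vertex. For a node added from $p,q$ and $Z$, take the trees for $p$ and $q$ given by induction. Join them below a new unmarked root, by edges labelled $U$ and $Z$ respectively. The two maps are compatible because $Z\subseteq ag(p,q)$. The same completion step applies in the new tree. □

Let $L_X$ be the set of labelled trees $T$ such that $N_T$ yields $w_T.X$, but no longer does so when any one marked vertex is unmarked. Let $k_X$ be the supremum of their weights, with $k_X=0$ if $L_X$ is empty.

**Lemma 7.** *One can decide whether $k_X$ is finite, and compute it if it is.*

*Proof.* Record each edge label at its lower endpoint. Labelled trees are then trees over a finite alphabet, and "$u$ and $v$ agree on $A$" is definable in monadic second-order logic.

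The completion is described by the least sets of vertices $P_S$, for $S\in\mathcal R^*$, such that:

- a vertex marked $S$ belongs to $P_S$;
- for each transfer $(S,Z,S')$, if $u\in P_S$ and $v\in P_{S'}$ agree on $Z$, then $u\in P_{S\cup(Z\cap S')}$.

These sets are definable in the same logic. The frame yields $w_T.X$ exactly when, for some $S\supseteq X$, a vertex of $P_S$ agrees with the root on $X$. Minimality is expressed by quantifying over the vertex to be unmarked.

A monadic second-order sentence on finite trees can be effectively converted into an equivalent tree automaton [19]. Read the transitions of an automaton for $L_X$ as a context-free grammar that emits one letter for each marked vertex. The word lengths of this grammar are the weights occurring in $L_X$. Finiteness of a context-free language is decidable, and in the finite case its longest word is computable. □

**Algorithm 1** (boundedness of the window on $X$)

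1. Compute $\mathcal R^*$, its transfers, and $k_X$.
2. If $k_X$ is infinite, return *unbounded*.
3. Enumerate, up to renaming of values, the frames over $\mathcal R$ with at most $k_X$ nodes. If one of them yields a tuple with schema $X$ that its table does not entail, return *unbounded*.
4. Otherwise return *bounded*, with bound $k_X$.

**Theorem 1.** *Given $U$, $\mathcal R$, $F$ and $X$, Algorithm 1 decides whether the window on $X$ is bounded. If it is, then $k_X$ is the least bound. In particular, boundedness of a database scheme with respect to functional dependencies is decidable.*

*Proof.* Every step is effective, since there are finitely many frames to examine and entailment is tested by the chase.

Suppose that the window is $k$-bounded. By Proposition 1, yielding and entailment coincide for tuples with schema $X$. If a tree of $L_X$ had weight greater than $k$, at most $k$ of its vertices would suffice to entail $w_T.X$, and another vertex could be unmarked. Hence $k_X\le k$, and the algorithm reaches step 4.

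Conversely, suppose that it reaches step 4. Let $D$ be weakly consistent over $\mathcal R$, let $x\in[X](D)$, and choose a frame $N$ with table $D$. By Lemma 1, $N$ yields $x$. Lemma 6 gives a tree $T$ and a map $h$ such that $N_T$ yields $w_T.X$, $h(N_T)\subseteq N$, and $h(w_T.X)=x$.

Unmark vertices until the tree belongs to $L_X$. The remaining frame has at most $k_X$ nodes. By step 3, its table entails $w_T.X$. The image of this table under $h$ is a sub-table of $D$ that has at most $k_X$ tuples and entails $x$. □

### 4.3 Relational Expressions

View a table over $\mathcal R$ as a database with one relation for each schema. Equality is the only built-in predicate in the queries considered here.

**Theorem 2.** *On finite, weakly consistent tables over $\mathcal R$, the following are equivalent.*

1. *The window on $X$ is bounded.*
2. *It is defined by a finite union of conjunctive queries.*
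3. *It is defined by a relational algebra expression.*

*These properties are decidable. When they hold, a defining union can be computed.*

*Proof.* See Appendix A. □

## 5 Comparison with the Partition Semantics

Declining to equate nulls can lose answers. In Figure 1, the partition semantics infers nothing new, even from $F^+$. Example 1 thus shows that a single bounded window may depend on equalities between nulls. This cannot happen when the whole scheme is bounded.

**Theorem 3.** *Suppose that $\mathcal R$ is bounded. Then every transfer $(S,Z,S')$ over $\mathcal R^*$ satisfies*

$$Z\cap(S\cup S')\ \subseteq\ (Z\cap S\cap S')^+. \tag{1}$$

*Moreover, a weakly consistent table $D$ over $\mathcal R$ entails a tuple if and only if that tuple is potentially true in $(D,F^+)$.*

*Proof.* Put $K=Z\cap S\cap S'$, so that $K^+\subseteq Z$. Take nodes $p,q$ with schemas $S,S'$ that agree exactly on $Z$. By Proposition 1, their table entails $x=w_p.(S\cup(Z\cap S'))$.

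For each $A\in Z\setminus K^+$, replace one $A$-value by a fresh value. Do this in the row of $p$ if $A\notin S$, and in the row of $q$ otherwise. No stored value changes, and the rows now agree exactly on $K^+$. They still form a weak instance.

Suppose that some $A\in Z\cap S'$ lies outside $K^+$. Then $A\notin S$, so the first row no longer extends $x$. Since $A\in Z\subseteq S^+$, we have $S\not\subseteq K^+$. The second row therefore differs from $t_p$ on $S$, and does not extend $x$ either. This contradiction, together with symmetry, proves (1).

Now let $N$ be a frame with table $D$. By (1), each completion step extends a tuple by values of a second tuple, on attributes determined by their common constants. Potentially true tuples for $F^+$ are closed under this operation. Hence all tuples of $tab(N^*)$ are potentially true, and by Lemma 1 so are all entailed tuples.

Conversely, the sets of values received in the classical chase satisfy the two cell conditions for $F^+$. They therefore contain the cells, so every potentially true tuple is entailed. □

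## 6 Inconsistent Tables

### 6.1 Detecting Inconsistency

Call $\mathcal R$ *locally checkable* if, for some $k$, every weakly inconsistent table over $\mathcal R$ has a weakly inconsistent sub-table with at most $k$ tuples.

A *clash* is a pair of balanced transfers $(S,Z_1,S')$ and $(S,Z_2,S')$ over $\mathcal R^*$ such that, for $K=(Z_1\cup Z_2)\cap S$, the triple $(S,K^+,S')$ is balanced and

$$(Z_1\cup Z_2)^+\cap S\cap S'\not\subseteq K^+ .$$

**Theorem 4.** *A scheme is locally checkable if and only if it is bounded and has no clash. Hence local checkability is decidable.*

*Proof.* See Appendix B. □

### 6.2 Querying Inconsistent Tables

The purpose of [15] is to give answers on tables that violate their dependencies. In this subsection cells are computed with $F$ itself.

Call $\mathcal R$ *$k$-bounded on all tables* if, for every table $D$ over $\mathcal R$, each potentially true tuple is potentially true in a sub-table with at most $k$ tuples.

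The *filled schema* of $t\in D$ is $S(t)=\{A: D[t,A]\neq\emptyset\}$. For $K\subseteq S$, let $cl_S(K)$ be the closure of $K$ under those dependencies of $F$ whose attributes all lie in $S$. A *determinant* of $A$ in $S$ is a minimal set $K\subseteq S\setminus\{A\}$ with $A\in cl_S(K)$.

**Definition 5.** A schema $S$ is *star-shaped* if each of its attributes has at most one determinant in $S$, and no attribute of a determinant has a determinant itself.

**Theorem 5.** *In the partition semantics, with $n=|U|$, the following are equivalent.*

1. *$\mathcal R$ is $k$-bounded on all tables for some $k$.*
2. *$\mathcal R$ is $n$-bounded on all tables.*
3. *Every filled schema in every table over $\mathcal R$ is star-shaped.*
4. *Every filled schema in every table over $\mathcal R$ with at most $2n^2$ tuples is star-shaped.*

*For explicitly listed $\mathcal R$ and $F$, testing these conditions is in coNP.*

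*Proof.* See Appendix C. □

**Example 3.** In a star schema, the dependencies have distinct right-hand sides, none of which occurs in a left-hand side. Condition 3 then holds.

Now take the snowflake $\mathcal R=\{AB,BC\}$ with $F=\{A\to B,B\to C\}$. On consistent tables one join suffices. However, $ABC$ is a filled schema in which $C$ has the two determinants $A$ and $B$. No bound exists once inconsistent tables are admitted. □

## 7 Concluding Remarks

We have shown that one can decide whether a projection of the chased table is computable by a fixed relational expression, and construct that expression. The reason is that any derivation through unknown values can be stretched into a long bridge, and a bounded window cannot depend on such a bridge. For bounded schemes, what remains is the propagation of constants studied by Laurent and Spyratos.

Two questions remain open. First, we have not determined the complexity of the problem in Theorem 1, and the procedure given here is not meant to be efficient. Second, our constructions rely on the gluing principle (G), and we do not know whether decidability survives the addition of a join dependency.

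## Appendix A. Proof of Theorem 2

Suppose that the window is $k$-bounded. Up to renaming, there are finitely many pairs $(E,x)$ where $E$ is a weakly consistent table over $\mathcal R$ with at most $k$ tuples and $x\in[X](E)$. Read each pair as a conjunctive query. Their union is sound by preservation of entailment, and complete by boundedness. Thus 1 implies 2, effectively, and 2 clearly implies 3. Decidability will follow from Theorem 1.

Suppose now that the window is unbounded. We show that it is not first-order definable, using the many-copies argument of Ajtai and Gurevich [1].

**Step 1: witnesses of bounded degree.** We claim that, for some $d$, there are arbitrarily large tables $D$ over $\mathcal R$, each with a tuple $x\in[X](D)$ and a row $w$ of a weak instance, such that:

- no proper sub-table of $D$ entails $x$;
- every constant outside $w$ occurs in at most $d$ tuples.

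Assume first that some frame over $\mathcal R$ yields a tuple with schema $X$ that its table does not entail. Use the tables $tab(N^{(m)})^\circ$ from the proof of Proposition 1, with $w=w_p$. In $N^{(m)}$, a value outside $w_p$ occurs only in the fixed frame $N$ and in at most two copies of each bridge. Lemma 5 replaces tuples by tables of bounded size whose new constants are fresh, so the degree stays bounded. By (G), the weak instance extends across these pendants and retains $w_p$. Minimal sub-tables entailing $x$ have at least $m$ tuples, which proves the claim in this case.

Otherwise yielding and entailment coincide on $X$, and $k_X$ is infinite by Theorem 1. Pumping in the automaton of Lemma 7 gives trees $T_m=C_0[C^m[T_0]]\in L_X$, where the context $C$ has positive weight. Their tables are minimal witnesses with at least $m$ tuples. Let $w$ be the row at the root of one copy of $C$. A value occurring at the roots of two consecutive copies occurs at all these roots, and so belongs to $w$. Every other value is confined to two consecutive pieces of the tree. This proves the claim.

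**Step 2: locality.** Encode $(D,x,w)$ as a structure $M$ whose elements are the constants of $D$ outside $w$. Each tuple becomes a fact on its constants outside $w$. The predicate of this fact records the schema of the tuple and the attributes on which it agrees with $w$. A unary predicate marks the constants of $x$ outside $w$. There are finitely many patterns for the tuples contained in $w$ and for the agreement of $x$ with $w$, so we may assume these patterns are fixed.

The structures $M$ have bounded degree and unbounded size. Disjoint unions encode unions of copies that share only values of $w$. Such tables are weakly consistent by (G).

Suppose that the window is first-order definable. We may assume that the tables avoid any constants named in the defining formula. There is then a sentence $\psi$ on the encodings stating that some tuple of the window agrees with $w$ where $x$ does, and has marked constants elsewhere.

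We use the threshold form of Hanf's theorem [9]. For a sentence and a degree bound, there are $r$ and $\ell$ with the following property. Two finite structures within that degree bound agree on the sentence whenever each isomorphism type of $r$-neighbourhood occurs equally often in both, or at least $\ell$ times in both.

A sufficiently large $M$ has elements $a,b$ at distance greater than $2r$ with isomorphic $2r$-neighbourhoods. Delete one tuple containing $a$, keeping the elements and the marks, and call the result $M^-$. Only the $r$-neighbourhoods of elements within distance $r$ of $a$ can change, and their old types still occur near $b$. So every type occurring in $M$ occurs in $M^-$.

Consequently, $\ell$ disjoint copies of $M^-$ agree on $\psi$ with the same copies together with $M$. The latter structure satisfies $\psi$. If the former did, folding its copies together would show that a proper sub-table of $D$ entails $x$. This is a contradiction. □

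## Appendix B. Proof of Theorem 4

**Local checkability implies boundedness.** Let $k$ witness local checkability. Let $D$ be weakly consistent over $\mathcal R$, and let $t\in E\subseteq D$. Write $C$ for the set of constants that $t$ receives in $E$. Suppose that $t$ receives some $a\notin C$ in $D$. We show that adding at most $k$ tuples to $E$ makes $t$ receive a new value.

Let $D'$ be a copy of $D$ in which every constant outside $C$ is replaced by a fresh one. In $D\cup D'$, the tuple $t$ receives both $a$ and its copy, so this table is weakly inconsistent. Hence there is $E_1$ with $E\subseteq E_1\subseteq D$ and $|E_1|\le|E|+k$ such that $E_1\cup E_1'$ is weakly inconsistent.

Suppose that $t$ received only $C$ in $E_1$. Take the canonical weak instance of $E_1$, and a copy in which all values outside $w_t$ are renamed. By (G), their union is a weak instance of $E_1\cup E_1'$, which is impossible.

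Starting from $E=\{t\}$ and repeating, we obtain the bound $1+kn$ for every window.

**Local checkability excludes clashes.** Given a clash, take nodes $p,q$ with schemas $S,S'$ that agree exactly on $Z_1\cup Z_2\cup K^+$. They need not form a frame. Their stored tuples agree exactly on $K^+\cap S\cap S'$. Thus $\{t_p,t_q\}$ has a weak instance consisting of two rows that agree exactly on $K^+$.

Add bridges of length $m$ for $Z_1$ and $Z_2$. By Lemma 3(1), $t_p\equiv_A t_q$ for every $A\in(Z_1\cup Z_2)^+$. On one such attribute they store different values, so the resulting table is weakly inconsistent. By Lemma 3(2) and Lemma 2, all its sub-tables with fewer than $m$ tuples are weakly consistent. Lemma 5 gives a table over $\mathcal R$ with the same two properties. As $m$ can be arbitrarily large, $\mathcal R$ is not locally checkable.

**Sufficiency.** Let $k\ge1$ bound all windows, and assume there is no clash. Let $D$ be a table over $\mathcal R$ whose sub-tables with at most $2k$ tuples are all weakly consistent. We prove that $D$ is weakly consistent.

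Consider all tuples with schema in $\mathcal R^*$ that are entailed by at most $k$ tuples of $D$. Let $E$ consist of the maximal ones under extension. Every tuple of $D$ has an extension in $E$.

Let $s,t\in E$ have schemas $S,S'$ and agree on $K\subseteq S\cap S'$. The union of their witnesses is weakly consistent, so $s$ and $t$ agree on $K^+\cap S\cap S'$. This union also entails the extension of $s$ by $t.(K^+\cap S')$. That extension has its schema in $\mathcal R^*$, and by boundedness it has a witness of size at most $k$. Maximality and symmetry give:

$$(S,K^+,S')\text{ is balanced, and }s,t\text{ agree on }K^+\cap S. \tag{2}$$

Call $Z$ *good* for $s,t$ if $(S,Z,S')$ is a balanced transfer and $s,t$ agree on $Z\cap S$. By (2), $\{A\}^+$ is good whenever $s.A=t.A$. Good sets compose by (T2).

Let $Z_1,Z_2$ be good, and put $Z=(Z_1\cup Z_2)^+$ and $K=(Z_1\cup Z_2)\cap S$. By (2) and the absence of clashes, $Z\cap S\cap S'\subseteq K^+$. By (1), it follows that $Z\cap(S\cup S')\subseteq K^+$. By (2) again, $Z$ is good.

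As in Lemma 1, distinct tuples of $E$ related by $\equiv_A$ therefore have a good set containing $A$. They cannot store different $A$-values. Hence $E$ is weakly consistent, and so is $D$.

Clashes can be found by inspecting the finitely many transfers, so decidability follows from Theorem 1. □

## Appendix C. Proof of Theorem 5

Induction on the computation of a closure gives the following fact.

**(C)** *If $K\subseteq S\subseteq S(s)$ and $s,t$ meet on $K$, then their cells are equal and nonempty on every attribute of $cl_S(K)\setminus K$.*

**1 implies 3.** Suppose that a tuple $e$ of a table $E$ has a filled schema $S$ that is not star-shaped. We choose sets $K_1,K_2$ and distinct attributes $B,C$ as follows.

- If some $C$ has two determinants, take them as $K_1$ and $K_2$, and choose $B\in K_1\setminus K_2$.
- Otherwise, some $C$ has a determinant $K_1$ containing an attribute $B$ that has a determinant $Y$. Put $K_2=Y\cup(K_1\setminus\{B\})$.

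Put $I=K_1\cap K_2$ and $J=cl_S(I)$. In both cases $I\subseteq K_1\setminus\{B\}$, so minimality of $K_1$ gives $B,C\notin J$. By (C), two tuples whose filled schemas include $S$ have equal $C$-cells if they meet on $K_1$ or on $K_2$.

Choose a tuple $x$ with schema $S$ from the cells of $e$. Starting with $(E_0,e_0,x_0)=(E,e,x)$, obtain $(E_i,e_i,x_i)$ from its predecessor by replacing constants with fresh ones. Keep only those of $x_{i-1}.K_1$ for odd $i$, and only those of $x_{i-1}.K_2$ for even $i$. In $E_0\cup\dots\cup E_m$ all the $e_i$ have the same $C$-cell. So the tuple $y=(x_m.B,\ x_0.C)$ is potentially true.

A sub-table with fewer than $m-1$ tuples lies in $\bigcup_{i\neq j}E_i$ for some $0<j<m$. The copies before $j$ and those after $j$ share only the constants of $x.I$.

Let $E'$ be a copy of $E$ in which all constants are replaced by fresh ones, except those in the cells $E[e,A]$ with $A\in J$. Map the copies before $j$ onto $E$, and those after $j$ onto $E'$. The two maps agree on $x.I$.

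The cells computed separately in $E$ and $E'$ also satisfy the cell conditions across the two tables. To see this, let $Y\to A$ be in $F$, and suppose that $s\in E$ meets the copy of $t\in E$ on $Y$. Then $Y\subseteq J$, and both $s$ and $t$ meet $e$ on $Y$. Hence $E[s,A]=E[e,A]=E[t,A]$. Either this set is empty, or $A\in J$ and its values were not renamed.

Since $B,C\notin J$, no tuple of $E\cup E'$ has both $x.C$ and the copy of $x.B$ in its cells. Thus $y$ is not potentially true in the sub-table. As $m$ is arbitrary, condition 1 fails.

**3 implies 2.** We prove a statement about a single table.

*Claim. Suppose that all filled schemas in $D$ are star-shaped. Let $x$ be a tuple with schema $S(t)$ chosen from the cells of $t\in D$. Then the cells of $t$ contain $x$ in some sub-table that includes $t$ and has at most $n$ tuples.*

Call an attribute *free* in a filled schema if it has no determinant there. No dependency can add a value to its cell, so that cell consists of the stored value. For a non-free $A\in S(t)$, let $K_A$ be its determinant. It is nonempty and consists of free attributes.

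Trace the value $x.A$ back to a tuple $u_A$ that stores it. Consecutive tuples $s,s'$ on the way meet on the left-hand side $Y$ of some dependency $Y\to A$. By (C), the operators $cl_{S(s)}$ and $cl_{S(s')}$ coincide on subsets of $Y$. So $A$ has the same determinant in both filled schemas, and this determinant is contained in $Y$. Its attributes are free, so $s$ and $s'$ store the same values on it. Consequently $u_A.K_A=t.K_A$.

Let $E$ consist of $t$ and the tuples $u_A$. At least one attribute of $S(t)$ is free, so $|E|\le n$. We show that, in $E$, every tuple $s$ storing $t.K_A$ has $x.A$ in its $A$-cell. We use induction first on $|K_A|$, and then on the round in which $A$ enters $cl_{S(t)}(K_A)$.

Let $Y\to A$ be the dependency used in that round, and let $B\in Y$. Either $B\in K_A$, or $B$ entered in an earlier round and $K_B\subseteq K_A$. In both cases $s$ and $u_A$ have $x.B$ in their cells, by the induction hypothesis in the second case. So they meet on $Y$, and $s$ obtains $x.A$. Taking $s=t$ proves the claim.

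**4 implies 1.** Let $D$ be any table over $\mathcal R$. Let $c[t,A]$ be the union of the cells $E[t,A]$ over all sub-tables $E$ that contain $t$ and have at most $n$ tuples. We check that these sets satisfy the cell conditions. The first is clear.

An application of the second condition to one value uses at most $2(n-1)+1$ memberships. The union of their witnesses has at most $2n^2$ tuples, and the new membership holds there. By condition 4 and the Claim, it has a witness with at most $n$ tuples.

Thus $c[t,A]=D[t,A]$, and $\mathcal R$ is $n^2$-bounded on all tables.

The implications from 2 to 1 and from 3 to 4 are immediate. Finally, a failure of condition 4 is certified by a table with at most $2n^2$ tuples, one of its tuples, and the offending determinants. Cells, closures and minimality of determinants can be checked in polynomial time. □

## References

1. M. Ajtai, Y. Gurevich. Datalog vs first-order logic. *J. Comput. Syst. Sci.* 49, 1994.
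2. P. Atzeni, E. P. F. Chan. Efficient query answering in the representative instance approach. *PODS*, 1985.
3. P. Barceló, G. Berger, C. Lutz, A. Pieris. First-order rewritability of frontier-guarded ontology-mediated queries. *IJCAI*, 2018.
4. A. Blumensath, M. Otto, M. Weyer. Decidability results for the boundedness problem. *Log. Methods Comput. Sci.* 10(3), 2014.
5. E. P. F. Chan, H. J. Hernández. On designing database schemes bounded or constant-time-maintainable with respect to functional dependencies. *PODS*, 1987.
6. E. P. F. Chan, H. J. Hernández. Independence-reducible database schemes. *PODS*, 1988.
7. S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Vardi. Decidable optimization problems for database logic programs. *STOC*, 1988.
8. S. Cosmadakis, P. Kanellakis, N. Spyratos. Partition semantics for relations. *J. Comput. Syst. Sci.* 33, 1986.
9. R. Fagin, L. Stockmeyer, M. Vardi. On monadic NP vs. monadic co-NP. *Inf. Comput.* 120, 1995.
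10. H. Gaifman, H. Mairson, Y. Sagiv, M. Vardi. Undecidable optimization problems for database logic programs. *J. ACM* 40, 1993.
11. M. H. Graham, K. Wang. Constant time maintenance or the triumph of the fd. *PODS*, 1986.
12. H. J. Hernández, K. Wang. On the boundedness of constant-time-maintainable database schemes. *SIAM J. Comput.* 22, 1993.
13. P. Honeyman. Testing satisfaction of functional dependencies. *J. ACM* 29, 1982.
14. B. Jónsson. On the representation of lattices. *Math. Scand.* 1, 1953.
15. D. Laurent, N. Spyratos. Handling inconsistencies in tables with nulls and functional dependencies. arXiv preprint, August 2021.
16. D. Laurent, N. Spyratos. Consistent query answering without repairs in tables with nulls and functional dependencies. arXiv:2301.03668, 2023.
17. D. Maier, J. D. Ullman, M. Y. Vardi. On the foundations of the universal relation model. *ACM Trans. Database Syst.* 9, 1984.
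18. Y. Sagiv. On bounded database schemes and bounded Horn-clause programs. *SIAM J. Comput.* 17, 1988.
19. J. W. Thatcher, J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.
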